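# Multiagent Evaluation with Hidden Types

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator scores agents by their observed features, and wants those scores to be earned through desirable actions. Linear mechanisms are known to suffice for one agent. For several agents, nonlinear mechanisms can be arbitrarily better, and the best one is NP-hard to find. We show that simple mechanisms regain their power when types are hidden. Our main theorem says that at almost every feature vector, an arbitrary monotone mechanism can be replaced by a single linear mechanism for all agents at once. It yields a sharp bound on how far any monotone mechanism can outperform a weighted geometric mean. It also yields a smoothed approximation algorithm for incentivizing a maximum number of agents, with a ratio independent of the numbers of agents and actions. When agents' aptitudes for the features are arbitrary, a weighted geometric mean is exactly optimal.

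## 1 Introduction

An instructor writes the grading scheme before meeting the class. She may know which assignments invite shortcuts, but she does not know who is a gifted test taker and who is a slow writer. Almost invariably, she announces a weighted average. Could a cleverer formula get more of her students to study?

The same question faces anyone who compresses several measurements into one number, whether to rate hospitals, set bonuses, or rank machine learning models. One formula must serve a whole population, whose members know their own abilities far better than its designer does.

Kleinberg and Raghavan (2019) proposed a model in which an agent divides effort among *actions*, actions produce *features*, and a *mechanism* maps features to a score. They proved that any effort profile that a monotone mechanism can incentivize can also be incentivized by a linear one. Alon et al. (2020) showed that this fails as soon as there are two agents. With $\ell$ agents, a monotone mechanism may incentivize all of them while no linear mechanism incentivizes more than one. Moreover, maximizing the number of incentivized agents is NP-complete even with two features.

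The mechanisms of Alon et al. are built around the exact feature vectors that the agents obtain when they behave well, which an evaluator rarely knows. Their paper leaves open both the treatment of hidden types and the approximation of the optimum. We address the two together:

> *When the agents' types are hidden, how much can arbitrary monotone mechanisms achieve, and which simple mechanisms achieve it?*

### 1.1 Our Results

Suppose the evaluator wants a particular effort profile, such as putting all effort into studying. Call the feature vector $Z$ that an agent obtains from this profile its *honest score*. The agent's *technology* $T$ records what every other profile yields relative to $Z$; for example, "copying doubles my homework grade and halves my exam grade." A basic kind of hidden information is a vector of *aptitudes*, one multiplier per feature, which changes $Z$ but not $T$.

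First, what can an arbitrary monotone mechanism do? We prove a multi-agent version of the Kleinberg–Raghavan theorem. For almost every feature vector $z$, there is one linear mechanism that preserves every best response, of every agent, that produces $z$ (Theorem 3.1). No continuity or convexity of the mechanism is assumed. Consequently, if $Z$ has a density, no mechanism beats an evaluator who is told $Z$ and must then choose a linear mechanism (Theorem 3.3).

Second, when is one simple formula enough? The right formula turns out to be the weighted geometric mean. Let $\mathrm{OPT}$ and $\mathrm{GEO}$ be the optimal fractions of agents incentivized by monotone mechanisms and by geometric means. Whenever $Z$ has a density,
$$\mathrm{kl}(\mathrm{OPT}\,\|\,\mathrm{GEO})\le I(Z;T),$$
where $\mathrm{kl}$ is binary relative entropy and $I$ is mutual information. This bound is tight (Theorem 4.3). A complicated mechanism can therefore gain only to the extent that honest scores reveal who is able to cheat in which way. When aptitudes are arbitrary, a geometric mean is exactly optimal for every closed set of admissible profiles (Theorem 4.1).

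Third, can a near-optimal mechanism be computed? Take any instance in which cheating multiplies each of the $n$ features by at most $e^b$, and give the agents log-normal aptitudes with parameter $\sigma$. A *tiered* geometric mean, computable in polynomial time for constant $n$, achieves in expectation at least
$$\exp\!\Big(-\tfrac{2n}{3}\,(b/\sigma)^{2/3}\Big)\cdot\mathrm{OPT}$$
(Theorem 5.1). The ratio does not depend on the numbers of agents and actions, and it tends to 1 as $b/\sigma\to0$. For small $\sigma$ we obtain a ratio polynomial in $\sigma/b$, and a polynomial loss is unavoidable (Theorem 5.2).

| Problem # | Incentivize | Admissible set | Arbitrary aptitudes | Log-normal aptitudes |
|---|---|---|---|---|
| 1 | all agents | profile | geometric is optimal | geometric is optimal |
| 2 | all agents | actions | geometric is optimal | geometric is optimal |
| 3 | max # of agents | profile | geometric is optimal | tiered is within a constant (fixed $n$, $b/\sigma$) |
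| 4 | max # of agents | actions | geometric is optimal | geometric can be arbitrarily worse |

Table 1: The four monotone problems of Alon et al. with hidden aptitudes. Under arbitrary aptitudes, an agent counts only if it is incentivized for every aptitude vector.

### 1.2 Related Work

Our work draws on three literatures. The first concerns incentive-aware evaluation, which grew out of strategic classification (Hardt et al. 2016). The closest paper is that of Alon et al. (2020), whose *imitation cycles* are the starting point of our main proof. Haghtalab et al. (2020) also use smoothed analysis (Spielman and Teng 2004) to obtain an approximation algorithm for a population. They work in a model with movement costs, and their benchmark is the best linear threshold. Haupt et al. (2026) optimize the weights of a linear aggregate of benchmark items. Our benchmark is the class of all monotone mechanisms.

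The second seeks foundations for simple contracts. Linearity has been derived from dynamic effort (Holmström and Milgrom 1987) and from unknown action sets (Carroll 2015). Nearest in spirit is the work of Edmans and Gabaix (2011), where noise that the agent observes before acting pins down the shape of the contract. Those models involve payments and effort costs, whereas in ours only the ranking of feature vectors matters.

The third concerns the geometric mean itself. It is the bargaining solution of Nash (1950), with weights as in Kalai (1977), and our proof of Theorem 4.1 adapts Nash's rescaling argument. Nash imposes scale invariance as an axiom; we allow all monotone mechanisms and show that an invariant one is optimal. Grandmont (1992) found a related effect in demand theory, where widely dispersed rescalings make aggregate demand nearly Cobb–Douglas.

## 2 The Model

There are $m$ actions and $n$ features. The set of *effort profiles* is $\mathcal X=\{x\in\mathbb R^m_{\ge0}:\sum_jx_j\le1\}$. An *agent* is a continuous map $F:\mathcal X\to\mathbb R^n_{\ge0}$, each of whose coordinates is concave and not identically zero. This includes the *linear agents* $F(x)_i=\sum_j\alpha_{j,i}x_j$ of Alon et al., as well as concave effort conversion functions. Given *aptitudes* $\lambda\in\mathbb R^n_{>0}$, the agent $\lambda\circ F$ has features $\lambda_iF(x)_i$.

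Vector inequalities, strict or weak, hold in every coordinate. We write $\mathbf 1$ for the all-ones vector and $\Delta$ for the probability simplex in $\mathbb R^n$. Logarithms are natural.

A mechanism $M:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ is *monotone* if $y'\ge y$ implies $M(y')\ge M(y)$, and $y'>y$ implies $M(y')>M(y)$. This is equivalent to the definition of Alon et al. A *best response* is a maximizer of $M(F(x))$ over $\mathcal X$. Given a set $\mathcal A\subseteq\mathcal X$ of admissible profiles, $M$ *incentivizes* an agent if some best response lies in $\mathcal A$. In the *admissible profile* variant, $\mathcal A=\{x^*\}$. In the *admissible actions* variant, $\mathcal A$ consists of the profiles supported on a given set of actions.

For $\beta,w\in\Delta$, the *linear mechanism* $\beta$ is $y\mapsto\beta\cdot y$, and the *geometric mechanism* $G_w$ is $y\mapsto\prod_{i:w_i>0}y_i^{w_i}$. Both are monotone. Best responses to $G_w$ do not depend on aptitudes, and they satisfy a standard first-order condition.

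**Lemma 2.1.** *A profile $x^\circ$ with $F(x^\circ)=y$ is a best response to $G_w$ if and only if $y_i>0$ whenever $w_i>0$, and*
$$\sum_{i:w_i>0}w_i\frac{F(x)_i}{y_i}\le1\qquad\text{for all }x\in\mathcal X.$$

*Proof.* Sufficiency is the inequality of arithmetic and geometric means. For necessity, concavity implies that some profile makes all features positive, so a best response has $G_w(y)>0$. Concavity also gives $F(x^\circ+t(x-x^\circ))\ge y+t(F(x)-y)$ for $t\in[0,1]$. Hence the derivative of $\log G_w(y+t(F(x)-y))$ at $t=0$ is nonpositive, which is the stated inequality. □

A *population* is a Borel probability distribution over agents, with the uniform norm. Unless stated otherwise, it comes with an admissible profile $x^*$. It is *diffuse* if the honest score $Z=F(x^*)$ has a density. In that case $Z>0$ almost surely, and the technology is defined by $T(x)_i=F(x)_i/Z_i$. Let
$$\rho(w,T)=\max_{x\in\mathcal X}\,w\cdot T(x)-1 .$$
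This function is continuous and nonnegative. By Lemma 2.1, it vanishes exactly when $G_w$ incentivizes the agent.

The *value* of a mechanism is the probability that it incentivizes a random agent (outer probability, if necessary). We write $\mathrm{OPT}$ and $\mathrm{GEO}$ for the suprema of the value over monotone and geometric mechanisms.

### 2.1 Examples

Hidden aptitudes can undo both nonlinear and linear mechanisms.

**Example 2.2.** In an example of Alon et al., studying yields $(4,4)$, while cheating yields $(0,9)$ for one student and $(9,0)$ for the other. No linear mechanism makes both study, but $\min(y_1,y_2)$ does.

Now pick one of the two students uniformly, and independently draw aptitudes from any density. Under the minimum, the first student cheats somewhat whenever $\lambda_2<\lambda_1$, and the second does whenever $\lambda_1<\lambda_2$. The value drops to $1/2$. One might try to repair the mechanism by spreading kinks throughout the feature space, but Theorem 3.3 implies that no monotone mechanism exceeds $1/2$.

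**Example 2.3.** Suppose studying yields $(4,4)$, and every student has two ways to cheat, yielding $(6,0)$ and $(0,6)$. The linear mechanism $\beta$ incentivizes studying only if $\beta_1\lambda_1$ and $\beta_2\lambda_2$ are within a factor of two of each other. With widely dispersed aptitudes, this is rare for every $\beta$. The mechanism $\sqrt{y_1y_2}$ incentivizes every student.

## 3 Monotone Mechanisms

In this section we prove our main structural theorem, and use it to bound the value of every monotone mechanism.

**Theorem 3.1.** *Let $M$ be a monotone mechanism. For Lebesgue-almost every $z\in\mathbb R^n_{\ge0}$ there is a linear mechanism $\beta$ with the following property. For every agent $F$, with any number of actions, every best response $x$ to $M$ with $F(x)=z$ is also a best response to $\beta$.*

It is tempting to take $\beta$ proportional to $\nabla M(z)$, since monotone functions are differentiable almost everywhere (Chabrillac and Crouzeix 1987). But the gradient may vanish almost everywhere, as it does for $\sum_if(y_i)$ when $f$ is a strictly increasing singular function. Differentiation also gives no bound that is uniform in $M$, which we need for approximate incentives. Our proof uses only the order that $M$ induces.

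### 3.1 Imitation Cycles at Every Scale

Fix a monotone $M$ and $\varepsilon\ge0$. A profile $x$ is an *$\varepsilon$-best response* if
$$M(F(x)+\varepsilon\mathbf 1)\ge M(F(x'))\qquad\text{for all }x'\in\mathcal X.$$
This holds, for instance, if some best response has features within $\varepsilon$ of $F(x)$.

A direction $d\in\mathbb R^n$ is *$\varepsilon$-deterred at $z$* if $M(z+\varepsilon\mathbf 1)\ge M(y)$ whenever $0\le y\le z+td$ for some $t\in[0,1]$. A deterred direction stays deterred if we decrease its coordinates or multiply it by a number in $[0,1]$. By concavity of $F$,
$$x\text{ is an }\varepsilon\text{-best response}\ \Longrightarrow\ \text{every }F(x')-F(x)\text{ is }\varepsilon\text{-deterred at }F(x).\tag{1}$$

If no linear mechanism accounts for the directions deterred at $z$, then some of them have a strictly positive convex combination. If those same directions were deterred at most nearby points, we could follow them one after another and end strictly above our starting point without raising the score. This is an imitation cycle in the sense of Alon et al. Since such cycles are impossible at every scale, the offending points must be sparse at every scale.

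**Lemma 3.2.** *Let $K,h$ be positive integers, let $L=32n^2K$, and let $0\le\varepsilon\le L^{-h}$. For every monotone $M$ and every closed axis-parallel unit cube $Q\subseteq\mathbb R^n_{\ge0}$, there are a Borel map $\beta:Q\to\Delta$ and a closed set $E\subseteq Q$ with*
$$\operatorname{vol}(E)\le(2K+1)^{n^2}e^{-h/(2n)}$$
*such that every $d$ that is $\varepsilon$-deterred at a point $z\in Q\setminus E$ satisfies*
$$\beta(z)\cdot d\le\frac2K\max(1,\|d\|_\infty).$$

*Proof.* Let $\Gamma$ be the set of vectors in $[-1,1]^n$ whose coordinates are multiples of $1/K$. For $g\in\Gamma$, let $E_g$ be the closure of the set of points of $Q$ at which $g$ is $\varepsilon$-deterred. Call a tuple $(g_1,\dots,g_n)\in\Gamma^n$ *bad* if $\sum_i\mu_ig_i\ge\frac1K\mathbf 1$ for some $\mu\in\Delta$. Define
$$E=\bigcup_{(g_1,\dots,g_n)\text{ bad}}E_{g_1}\cap\dots\cap E_{g_n}.$$

We first construct $\beta$. For $z\in Q\setminus E$, let $\Gamma(z)=\{g:z\in E_g\}$, a set that contains $0$. No point of its convex hull is at least $\frac1K\mathbf 1$. Otherwise we could move such a point in direction $\mathbf 1$ to the boundary of the hull. There, by Carathéodory's theorem, it would be a convex combination of $n$ members of $\Gamma(z)$, which would put $z$ in $E$.

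By the minimax theorem, some $\beta(z)\in\Delta$ therefore satisfies $\beta(z)\cdot g<1/K$ for all $g\in\Gamma(z)$. We choose it to depend only on $\Gamma(z)$, and take $\beta$ constant on $E$, so $\beta$ is Borel. If $d$ is $\varepsilon$-deterred at $z$, divide it by $\max(1,\|d\|_\infty)$ and round each coordinate down to a multiple of $1/K$. The result lies in $\Gamma(z)$, which gives the required bound on $\beta(z)\cdot d$.

It remains to bound the volume of $E$. Fix a bad tuple with weights $\mu$, and let $H=\bigcap_iE_{g_i}$.

*Claim: Let $\delta=L^{-j}$ with $1\le j\le h$. If a cube $C\subseteq Q$ of side $L\delta$ is divided into $L^n$ closed cells of side $\delta$, then at most a $1-\frac1{2n}$ fraction of the cells meet $H$.*

Let $H'$ be the union of the cells that meet $H$. Set $t=4nK\delta\le1$, and define
$$p_0=0,\qquad p_i=p_{i-1}+t\mu_ig_i-4\delta\mathbf 1\quad(i=1,\dots,n).$$
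Then $p_n\ge(t/K-4n\delta)\mathbf 1=p_0$, and $\|p_i\|_\infty\le t+4n\delta\le L\delta/(4n)$ for all $i$.

Suppose that some point $u$ satisfies $u+p_{i-1}\in H'$ for all $i\in[n]$. For each $i$ we can then choose $z_i\in Q$ at which $g_i$ is $\varepsilon$-deterred, with $\|z_i-u-p_{i-1}\|_\infty<\frac32\delta$. Write $z_{n+1}=z_1$. For every $i\in[n]$,
$$z_i+t\mu_ig_i\;>\;u+p_i+\tfrac52\delta\mathbf 1\;>\;z_{i+1}+\delta\mathbf 1\;\ge\;z_{i+1}+\varepsilon\mathbf 1,$$
where the case $i=n$ uses $p_n\ge p_0$. Deterrence and monotonicity now give
$$M(z_i+\varepsilon\mathbf 1)\;\ge\;M(z_i+t\mu_ig_i)\;>\;M(z_{i+1}+\varepsilon\mathbf 1).$$
These strict inequalities form a cycle, so no such $u$ exists.

Let $C^\circ$ be the cube concentric with $C$ of side $(1-\frac1{2n})L\delta$. For $u\in C^\circ$, all the points $u+p_{i-1}$ lie in $C$, and at least one lies outside $H'$. Thus $n$ translates of $C\setminus H'$ cover $C^\circ$, and
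$$n\operatorname{vol}(C\setminus H')\ge\Big(1-\frac1{2n}\Big)^n\operatorname{vol}(C)\ge\frac12\operatorname{vol}(C).$$
This proves the claim.

Apply the claim to $Q$, then to each cell that meets $H$, and so on for $h$ levels. We obtain $\operatorname{vol}(H)\le(1-\frac1{2n})^h\le e^{-h/(2n)}$. There are at most $(2K+1)^{n^2}$ bad tuples, so the lemma follows. □

*Proof of Theorem 3.1.* It suffices to treat one unit cube. For each $K$, apply Lemma 3.2 with $\varepsilon=0$ and with $h$ so large that the exceptional set $E^K$ has volume at most $2^{-K}$. Let $\beta^K$ be the corresponding map. By the Borel–Cantelli lemma, almost every $z$ lies in only finitely many $E^K$. For such a $z$, any limit point $\beta$ of $\beta^K(z)$ satisfies $\beta\cdot d\le0$ for every $d$ that is $0$-deterred at $z$. Now apply (1). □

### 3.2 Bounding the Number of Incentivized Agents

For a diffuse population, define the *local value*
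$$\mathrm{LOC}=\mathbb E[v(Z)],\qquad v(z)=\max_{w\in\Delta}\Pr[\rho(w,T)=0\mid Z=z].$$
Among agents with honest score $z$, the mechanism $G_w$ incentivizes the same agents as the linear mechanism with $\beta_i\propto w_i/z_i$. So $\mathrm{LOC}$ is the value of an evaluator who learns each agent's honest score and then picks the best linear mechanism.

Let $\mathrm{OPT}_\varepsilon$ be the supremum, over monotone mechanisms, of the probability that $x^*$ is an $\varepsilon$-best response. The mechanism may depend on $\varepsilon$.

**Theorem 3.3.** *Every diffuse population satisfies $\mathrm{OPT}\le\lim_{\varepsilon\downarrow0}\mathrm{OPT}_\varepsilon\le\mathrm{LOC}$.*

*Proof.* The first inequality is immediate. Fix a regular conditional distribution of $T$ given $Z$, and for $\gamma>0$ let
$$v_\gamma(z)=\sup_{w\in\Delta}\Pr[\rho(w,T)<\gamma\mid Z=z].$$
By Fatou's lemma this probability is lower semicontinuous in $w$. The supremum can thus be taken over rational $w$, so $v_\gamma$ is measurable.

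We claim that $v_\gamma(z)\downarrow v(z)$ as $\gamma\downarrow0$. Take $\gamma_j\downarrow0$ and $w^j$ within $1/j$ of the supremum for $\gamma_j$, and pass to a subsequence with $w^j\to w$. If $\rho(w^j,T)<\gamma_j$ for infinitely many $j$, then $\rho(w,T)=0$. Hence $\Pr[\rho(w,T)=0\mid Z=z]\ge\lim_jv_{\gamma_j}(z)$. The reverse inequality holds for every weight vector. This proves the claim, and also shows that the maximum defining $v(z)$ is attained and is measurable in $z$.

Now fix $\gamma>0$, and let $D=\max(1,\max_x\|F(x)-Z\|_\infty)$. Choose $K$ so large that, with probability at least $1-\gamma$,
$$Z\in(0,K)^n\qquad\text{and}\qquad\frac{2D}{K\min_iZ_i}<\gamma.\tag{2}$$
Since $Z$ has a density, we can then choose $h$ so large that every Borel set of volume at most $K^n(2K+1)^{n^2}e^{-h/(2n)}$ contains $Z$ with probability at most $\gamma$. Let $\varepsilon=(32n^2K)^{-h}$. None of these choices depends on a mechanism.

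Given a monotone $M$, apply Lemma 3.2 to the $K^n$ unit cubes that tile $[0,K]^n$, assigning each boundary point to one of its cubes. This gives a Borel map $\beta$ and a set $E$ with $\Pr[Z\in E]\le\gamma$. Put $w(z)_i=\beta(z)_iz_i/(\beta(z)\cdot z)$. Suppose that $x^*$ is an $\varepsilon$-best response, that (2) holds, and that $Z\notin E$. By (1),
$$\rho(w(Z),T)=\max_x\frac{\beta(Z)\cdot(F(x)-Z)}{\beta(Z)\cdot Z}\le\frac{2D}{K\min_iZ_i}<\gamma .$$
Therefore $\mathrm{OPT}_\varepsilon\le2\gamma+\mathbb E[v_\gamma(Z)]$. Let $\gamma\downarrow0$ and apply dominated convergence. □

## 4 Geometric Mechanisms

We next ask when a single geometric mean is as good as every monotone mechanism. We consider arbitrary aptitudes first, and then general populations.

### 4.1 Incentivizing All Agents

In the following theorem the weights depend only on $M$, so one geometric mean serves any collection of agents, finite or infinite.

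**Theorem 4.1.** *For every monotone mechanism $M$ there is $w\in\Delta$ such that the following holds for every agent $F$ and every closed admissible set $\mathcal A$. If $M$ incentivizes $\lambda\circ F$ for all $\lambda$ in a dense subset of $\mathbb R^n_{>0}$, then $G_w$ incentivizes $\lambda\circ F$ for all $\lambda$.*

*Proof.* Let $U=\{y:M(y)\ge M(\mathbf 1)\}$ and $\Phi(y)=\sum_i\sqrt{y_i}$. Let $z$ minimize $\Phi$ over the closure of $U$. Every point of $U$ has a coordinate that is at least 1, so $\Phi(z)\ge1$. By monotonicity, every $y>z$ lies in $U$. Define $w_i=\sqrt{z_i}/\Phi(z)$, and let $S$ be the support of $w$.

Let $x^\circ$ be a best response of $F$ to $G_w$, and put $y=F(x^\circ)$. For $\delta\in(0,1)$, mixing $x^\circ$ with a profile that makes all features positive gives a profile $\tilde x$ with $F(\tilde x)>(1-\delta)y$. Choose $\lambda^\delta$ in the dense set so that
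$$0<\lambda_i^\delta-\frac{z_i}{(1-\delta)y_i}<\delta\quad(i\in S),\qquad 0<\lambda_i^\delta<\delta\quad(i\notin S).$$
Then $\lambda^\delta\circ F(\tilde x)>z$, so the agent $\lambda^\delta\circ F$ can reach $U$. Its admissible best response $x^\delta$ must also reach $U$, and hence $\Phi(\lambda^\delta\circ F(x^\delta))\ge\Phi(z)$.

Let $x\in\mathcal A$ be a limit point of $x^\delta$ as $\delta\downarrow0$, and put $r_i=F(x)_i/y_i$ for $i\in S$. In the limit, the last inequality reads $\sum_{i\in S}w_i\sqrt{r_i}\ge1$. Lemma 2.1 gives $\sum_{i\in S}w_ir_i\le1$. Together these imply
$$\sum_{i\in S}w_i(\sqrt{r_i}-1)^2\le0 .$$
So $F(x)$ agrees with $y$ on $S$, and $x$ is an admissible best response to $G_w$. It remains one under all aptitudes. □

This establishes every "geometric is optimal" entry of Table 1, since a set of aptitudes with log-normal probability one is dense.

The theorem also solves the problem of an evaluator who knows only which actions affect which features. Suppose there are $\ell$ possible *effort graphs*, each specifying which entries $\alpha_{j,i}$ are positive, and that the positive entries are arbitrary. Let $S_k$ be the set of features affected by an inadmissible action in graph $k$. We write $w(S)=\sum_{i\in S}w_i$.

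**Corollary 4.2.** *The least $\tau$ for which a monotone mechanism can incentivize every such agent to spend at most $\tau$ on inadmissible actions is*
$$\min_{w\in\Delta}\ \max_k\ w(S_k),$$
*and $G_w$ attains it for any minimizer $w$. For linear mechanisms the least such $\tau$ is 1, unless some feature lies in no $S_k$.*

*Proof.* We use a familiar identity for the Nash product (see, e.g., Brandl et al. 2022). Let $x$ be a best response to $G_w$, let $y=F(x)$, and take sums over $i$ in the support of $w$. By Lemma 2.1, $c_j:=\sum_iw_i\alpha_{j,i}/y_i\le1$ for every action $j$. Since $\sum_jx_jc_j=1$, we have $c_j=1$ whenever $x_j>0$. The inadmissible effort therefore equals $\sum_iw_i\theta_i$, where $\theta_i$ is the fraction of $y_i$ produced by inadmissible actions. In graph $k$ this is at most $w(S_k)$.

Conversely, suppose a monotone mechanism achieves $\tau$. The set of agents is closed under aptitudes, so by Theorem 4.1 some $G_w$ achieves $\tau$ as well. In graph $k$, give the edges of inadmissible actions weight 1 and all other edges weight $\eta$. For $i\in S_k$ with $w_i>0$, the inequalities $c_j\le1$ give $y_i\ge w_i$, so $\theta_i\ge1-\eta/w_i$. Hence $\tau\ge w(S_k)-n\eta$ for every $\eta>0$.

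Finally, if a linear mechanism puts positive weight on $S_k$, then for small $\eta$ the same agent spends all its effort on inadmissible actions. □

For example, suppose each student can game an unknown set of $r$ of the $n$ assignments. The unweighted geometric mean limits gaming to an $r/n$ share of effort, however effective gaming is, and no monotone mechanism guarantees less. Under every weighted average, some student does nothing but game.

### 4.2 Incentivizing a Maximum Number of Agents

We return to general diffuse populations. Let $\mathrm{kl}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. Combining Theorem 3.3 with the standard proof of Fano's inequality (Cover and Thomas 2006) gives the exact tradeoff.

**Theorem 4.3.** *Every diffuse population satisfies*
$$\mathrm{kl}(\mathrm{OPT}\,\|\,\mathrm{GEO})\le I(Z;T).$$
*In particular $\mathrm{OPT}\le\mathrm{GEO}+\sqrt{I(Z;T)/2}$, and a geometric mechanism is optimal if $Z$ and $T$ are independent. For every rational $q\in(0,1)$ and every $p\in[q,1]$, some diffuse population has $\mathrm{OPT}=p$, $\mathrm{GEO}=q$ and $I(Z;T)=\mathrm{kl}(p\|q)$.*

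*Proof.* Let $\psi(p)=\mathrm{kl}(p\|\mathrm{GEO})$ for $p\ge\mathrm{GEO}$, and $\psi(p)=0$ otherwise. This function is convex and nondecreasing.

Fix $z$, and let $w$ attain $v(z)$. The event $\rho(w,T)=0$ has probability $v(z)$ given $Z=z$, and unconditional probability at most $\mathrm{GEO}$. By the data processing inequality, the conditional law of $T$ has relative entropy at least $\psi(v(z))$ with respect to its unconditional law. Averaging over $z$, and applying Jensen's inequality and Theorem 3.3,
$$I(Z;T)\ge\mathbb E[\psi(v(Z))]\ge\psi(\mathrm{LOC})\ge\psi(\mathrm{OPT})=\mathrm{kl}(\mathrm{OPT}\|\mathrm{GEO}).$$
The additive bound follows from Pinsker's inequality. The tight examples are in Appendix A. □

The same proof bounds the advantage over *linear* mechanisms, with $T$ replaced by the additive gains $x\mapsto F(x)-Z$. Linear mechanisms are thus optimal when the absolute gains from cheating are independent of the honest score. Geometric mechanisms are optimal when the relative gains are.

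The restriction to an admissible profile cannot be dropped. An agent who may mix several admissible actions can move to a kink of the mechanism while remaining admissible. Appendix B uses this to prove the following.

**Proposition 4.4.** *Let $n=2$, and draw aptitudes independently of the agent from any density. For all $\ell$ and $\delta>0$, there are $\ell$ equally likely linear agents with two admissible actions such that a monotone mechanism has value at least $1-\delta$, while every geometric mechanism has value at most $1/\ell$.*

## 5 Tiered Mechanisms

When honest scores are informative, the evaluator would like to use different weights in different parts of the feature space. The danger is that agents move from one part to another. We show how to prevent this at a bounded cost.

### 5.1 Algorithmic Results

A *smoothed instance* consists of linear agents $F^1,\dots,F^\ell$ with positive honest scores, probabilities $p_1,\dots,p_\ell$, and a parameter $\sigma>0$. A random agent is $\lambda\circ F^k$, where $k$ is drawn from $p$ and the $\log\lambda_i$ are independent $N(0,\sigma^2)$ variables, independent of $k$. Let $b>0$ be such that $F^k(x)\le e^bF^k(x^*)$ for all $k$ and $x$. The honest scores may be arbitrarily far apart, and arbitrarily correlated with the technologies.

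Let $a^k=\log F^k(x^*)$, taken coordinatewise, and let $\varphi$ be the density of $N(0,\sigma^2I_n)$. By Lemma 2.1, the weights that incentivize agent $k$ form the polytope
$$W_k=\Big\{w\in\Delta:\ \sum_iw_i\,\alpha^k_{j,i}/F^k(x^*)_i\le1\ \text{ for all }j\in[m]\Big\}.$$
For $c\in\mathbb R^n$, let $w(c)$ maximize $\sum_{k:\,w\in W_k}p_k\varphi(c-a^k)$ over $w\in\Delta$. By Bayes' rule,
$$\mathrm{LOC}=\int_{\mathbb R^n}\ \sum_{k:\,w(c)\in W_k}p_k\,\varphi(c-a^k)\,dc.\tag{3}$$

Algorithm 1 cuts the logarithmic feature space into boxes, which we call tiers, using a randomly shifted grid in the manner of Hochbaum and Maass (1985). It ranks agents first by tier, and then by a geometric mean chosen for that tier.

> **Algorithm 1:** The tiered mechanism with parameter $s>0$.
>
> **Setup:** Let $\Lambda=s+b$. Draw $o$ uniformly from $[0,\Lambda)^n$ and announce it.
>
> **Input:** A feature vector $y$. **Output:** The score $M(y)$.
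>
> 1. **if** some $y_i=0$ **then return** $0$;
> 2. $u\leftarrow(\log y-o)/\Lambda$ and $J\leftarrow\lfloor u\rfloor$, coordinatewise;
> 3. $c\leftarrow o+\Lambda J+\frac s2\mathbf 1$;
> 4. **return** $\exp\big(\sum_iJ_i+w(c)\cdot(u-J)\big)$.

**Theorem 5.1.** *For every smoothed instance, the tiered mechanism is monotone and can be evaluated with $(\ell m+n)^{O(n)}$ real operations, counting $\exp$, $\log$ and rounding as single operations. Its expected value over the choice of $o$ is at least*
$$\Big(\frac s{s+b}\Big)^n\exp\!\Big(-\frac{ns^2}{24\sigma^2}\Big)\cdot\mathrm{LOC}.$$
*In particular, it approximates $\mathrm{OPT}$ with ratio at least*

1. *$\exp\!\big(-\frac{2n}3(b/\sigma)^{2/3}\big)$ when $s=2(b\sigma^2)^{1/3}$, and*
2. *$e^{-n/24}\big(\frac{\sigma}{\sigma+b}\big)^n$ when $s=\sigma$.*

*Proof.* The exponent on line 4 lies in $[\sum_iJ_i,\sum_iJ_i+1)$. So if $J'\le J$ and $J'\ne J$, every point of tier $J'$ scores less than every point of tier $J$. Within a tier, the score is a strictly increasing function of $G_{w(c)}$. Vectors with a zero coordinate score less than all others. Hence $M$ is monotone.

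To compute $w(c)$, we enumerate candidates as Alon et al. do for linear mechanisms. Every nonempty intersection of the polytopes $W_k$ has a vertex. That vertex is determined by $\sum_iw_i=1$ together with $n-1$ of the $\ell m+n$ inequalities. We try all such points, breaking ties in a fixed order, which also makes $w(\cdot)$ measurable.

Call $c+[-\frac s2,\frac s2)^n$ the *core* of tier $J$. Consider an agent $\lambda\circ F^k$ whose $\log Z$ lies in this core, and suppose that $w(c)\in W_k$. Every positive feature vector $y$ it can reach satisfies
$$\log y\le\log Z+b\mathbf 1<o+\Lambda(J+\mathbf 1),$$
so $y$ lies in a tier $J'\le J$. If $J'\neq J$, then $y$ scores less than $Z$. If $J'=J$, then $y$ scores no more than $Z$, because $w(c)\in W_k$. The agent is therefore incentivized.

As $o$ is drawn and $J$ ranges over $\mathbb Z^n$, the centers $c$ cover $\mathbb R^n$ with constant density $\Lambda^{-n}$. Let $\xi$ be uniform on $[-\frac s2,\frac s2)^n$. The expected value of $M$ is then at least
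$$\frac{s^n}{\Lambda^n}\int_{\mathbb R^n}\ \sum_{k:\,w(c)\in W_k}p_k\,\mathbb E_\xi\big[\varphi(c+\xi-a^k)\big]\,dc .$$
Since $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_2^2=ns^2/12$, Jensen's inequality gives
$$\mathbb E_\xi\big[\varphi(c+\xi-a^k)\big]\ge\exp\mathbb E_\xi\big[\log\varphi(c+\xi-a^k)\big]=\varphi(c-a^k)\,e^{-ns^2/(24\sigma^2)}.$$
With (3), this proves the main bound. The two ratios follow from Theorem 3.3, using $s/(s+b)\ge e^{-b/s}$ for the first. □

Theorems 3.3 and 5.1 together determine the optimum asymptotically. For fixed $n$, the ratio $\mathrm{OPT}/\mathrm{LOC}$ tends to 1 as $b/\sigma\to0$, uniformly over all instances with $\mathrm{LOC}>0$.

### 5.2 Hardness Results

As $\sigma\to0$, the ratio in part (2) of Theorem 5.1 decays polynomially. Some polynomial decay is necessary.

**Theorem 5.2.** *For every $\delta\in(0,\frac12)$, it is NP-hard to approximate $\mathrm{OPT}$ on smoothed instances within a ratio of $\sigma^{1/2-\delta}$, where $\sigma<1$ is part of the input. This holds even for $n=2$ and $b=2$. Without smoothing, it is NP-hard to achieve a ratio of $\ell^{-(1-\delta)}$.*

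The proof, in Appendix C, is a noise-tolerant form of the two-feature reduction of Alon et al.

## 6 Discussion

Nonlinear mechanisms have two ways of outperforming linear ones on a known list of agents. They can place a kink exactly at an honest score, and they can treat different regions of the feature space differently. When honest scores have a density, Theorem 3.3 shows that the first is of no help in incentivizing a given profile. Theorem 4.3 measures the worth of the second, and Theorem 5.1 shows how to collect it. For an evaluator who knows nothing about aptitudes, the advice is simply to average the logarithms of the features.

Several questions remain. We have not determined the optimal mechanism for Problem 4 under random aptitudes, where Proposition 4.4 shows that kinks are useful. The ratios in Theorem 5.1 decay exponentially in $n$ when $b/\sigma$ is fixed, and we do not know the best possible dependence. Finally, Theorem 3.3 concerns tolerances $\varepsilon$ that are very small relative to the uncertainty about honest scores. It would be interesting to understand the case where the two are comparable.

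## A Tightness of Theorem 4.3

Write $q=r/n$ with integers $0<r<n$, and let $\kappa=1/(2n)$. There are $n$ features and two actions, and $x^*=(1,0)$.

Draw $j\in[n]$ uniformly. Given $j$, draw $Z$ uniformly from $10^j\cdot[2,3]^n$, and independently draw a set $R\subseteq[n]$ of size $r$. With probability $p$, the set is uniform among those containing $j$; otherwise it is uniform among those not containing $j$. The agent is linear. Action 1 yields $Z$, and action 2 yields $(1-\kappa)Z_i$ for $i\in R$ and $2Z_i$ for $i\notin R$.

*The information.* By symmetry, $R$ is unconditionally uniform among sets of size $r$. The technology and $R$ determine each other. Also, $Z$ determines $j$ and is independent of $R$ given $j$. Hence $I(Z;T)=I(j;R)=\mathrm{kl}(p\|q)$.

*Geometric mechanisms.* By Lemma 2.1, $G_w$ incentivizes the agent if and only if $w([n]\setminus R)\le\kappa\,w(R)$. This forces $R$ to contain every index at which $w$ is largest, since such an index has weight at least $1/n>\kappa$. So the value of $G_w$ is at most $q$, with equality when $w$ is a unit vector.

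*A monotone mechanism.* Let
$$M(y)=\sum_{i=1}^n\min\big(10^{i+1},\max(10^i,y_i)\big)+\frac{\kappa}{2n}\sum_{i=1}^ny_i .$$
An agent that uses its whole budget has all features in $[10^j,6\cdot10^j]$. On this range the $j$th term of the first sum equals $y_j$, and its other terms are constant. If $j\in R$, shifting effort to action 2 changes the score at a rate of at most
$$-2\kappa\cdot10^j+\frac\kappa{2n}\cdot n\cdot3\cdot10^j<0.$$
Thus $\mathrm{OPT}\ge p$. Since $\mathrm{kl}(\cdot\|q)$ is strictly increasing on $[q,1]$, the inequality of Theorem 4.3 gives $\mathrm{OPT}=p$. □

## B Several Admissible Actions

*Proof of Proposition 4.4.* Assume $\delta<1$, let $\eta=\delta/9$, and choose distinct $c_1,\dots,c_\ell\in[1,1+\eta]$. Put $P_k(t)=(1+t,\,1-c_kt)$. Agent $k$ has two inadmissible actions, yielding $P_k(\pm a)$, and two admissible actions, yielding $P_k(\pm a')$. The numbers $0<a'<a<\frac12$ are chosen below. Before aptitudes are applied, a best response yields a point $P_k(t)$ with $|t|\le a$. This point can be reached admissibly exactly when $|t|\le a'$.

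If $G_w$ incentivizes agent $k$, it has a maximizer in the interior of this segment. Then $w>0$ and
$$\frac{w_1}{w_2}=\frac{c_k(1+t)}{1-c_kt}\qquad\text{for some }|t|\le a.$$
For small $a$, these $\ell$ ranges are disjoint. Every geometric mechanism then has value at most $1/\ell$.

Now use the coordinates $u=\frac12\log(y_1y_2)$ and $v=\frac12\log(y_1/y_2)$. Along segment $k$, the coordinate $v$ increases with $t$, and $du/dv=(1-c_k)/(1+c_k)$ at $t=0$. Decreasing $a$ if necessary, we have $|du/dv|\le\eta$ on every segment. Aptitudes translate both coordinates, and the translation $\xi=\frac12\log(\lambda_1/\lambda_2)$ of $v$ has a density.

For $h>0$, consider the continuous monotone mechanism
$$M(y)=\max_{j\in\mathbb Z}\min(y_1e^{-jh},\,y_2e^{jh}),$$
which satisfies $\log M=u-\operatorname{dist}(v,h\mathbb Z)$. Take $h$ smaller than the $v$-length of every segment. Then take $a'$ so close to $a$ that each inadmissible end piece has $v$-length at most $\eta h$.

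Every point of a segment is within $v$-distance $h$ of a point of the segment with $v\in h\mathbb Z$. A best response must therefore have $\operatorname{dist}(v,h\mathbb Z)\le\eta h$. If it lies in an inadmissible piece, then an endpoint of the segment has its $v$-coordinate within $2\eta h$ of $h\mathbb Z$. The $v$-coordinate of each endpoint is $\xi$ plus a constant, and $\xi/h$ modulo 1 converges to the uniform distribution in total variation as $h\to0$. For small $h$, the probability of failure is thus at most $9\eta=\delta$. □

## C Hardness of Approximation

*Proof of Theorem 5.2.* Zuckerman (2007) showed that, for every $\delta>0$, it is NP-hard to approximate the independence number $\operatorname{ind}(G)$ of an $\ell$-vertex graph within a factor of $\ell^{1-\delta}$.

Given a graph $G$ on $[\ell]$, let
$$\eta=\frac1{27\ell^2},\qquad u_k=1+\frac k\ell,\qquad z^k=(u_k,\,5-u_k^2)\in[1,4]^2.$$
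There are $\ell$ equally likely agents. For agent $k$, the admissible action yields $z^k$. Inadmissible action $j\in[\ell]$ yields $(1+\eta)z^j$ if $j$ is adjacent to $k$, and nothing otherwise. We may take $b=2$. Call aptitudes *typical* if they lie in $[1-\frac\eta3,1+\frac\eta3]^2$, and let $\pi$ be the probability that they are not.

Let $S$ be a maximum independent set, and put $\beta^j=(2u_j,1)$. Since $\beta^j\cdot z^k=5+u_j^2-(u_j-u_k)^2$, we have $\beta^j\cdot z^k\le(1-3\eta)\,\beta^j\cdot z^j$ for $k\ne j$. Consider the monotone mechanism
$$M(y)=\max_{j\in S}\frac{\beta^j\cdot y}{\beta^j\cdot z^j}.$$
It is convex, so it suffices to compare pure actions. An agent in $S$ with typical aptitudes scores at least $1-\eta/3$ with the admissible action. Any other action gives at most $(1+\frac\eta3)(1+\eta)(1-3\eta)<1-\eta/3$. Hence $\mathrm{OPT}\ge(1-\pi)\operatorname{ind}(G)/\ell$.

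Conversely, $(1-\frac\eta3)(1+\eta)>1+\frac\eta3$. So two adjacent agents with typical aptitudes can each strictly exceed the other's honest score, and no monotone mechanism incentivizes both. The indices $k$ that are incentivized for some typical aptitudes therefore form an independent set, and $\mathrm{OPT}\le\operatorname{ind}(G)/\ell+\pi$.

Take $\sigma=1/(\ell^2\lceil\log\ell\rceil)$. The Gaussian tail bound gives $\pi\le1/\ell$ for large $\ell$, so $\ell\cdot\mathrm{OPT}$ is within a factor of two of $\operatorname{ind}(G)$. Since $4\sigma^{-(1/2-\delta)}\le\ell^{1-\delta}$ for large $\ell$, the first claim follows. Without smoothing, $\pi=0$ and $\ell\cdot\mathrm{OPT}=\operatorname{ind}(G)$, which gives the second. □
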